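\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ov}{\mathrm{ov}}

\begin{document}
\title{The Expressive Power of Shallow Parameterized Quantum Circuits\\ without Complexity Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Parameterized quantum circuits (PQCs) are known to generate distributions that deep Boltzmann machines (DBMs) cannot represent efficiently. That separation assumes that the polynomial hierarchy does not collapse, and it requires every probability to be matched within a constant factor. In this paper we remove both conditions for geometrically local DBMs. For every fixed $\epsilon>0$ we construct a constant-depth, nearest-neighbor PQC on $N$ qubits of the square lattice such that every Boltzmann machine within total variation distance $1-\epsilon$ of its output has treewidth $\Omega(N)$. The bound is optimal. It holds for arbitrary weights, any number of hidden units, and any placement of the visible units. Consequently, a planar DBM needs $\Omega(N^2)$ parameters where the planar PQC needs $O(N)$. On a line, a short range DBM needs $\Omega(N)$ layers where the PQC needs $O(\log N)$ blocks. The proof applies Beckner's complex hypercontractive inequality to a statistic of the circuit output. For polynomial-size DBMs with unrestricted connectivity, the separation remains conditional.
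\end{abstract}
\maketitle

\section{Introduction}

A generative model can only learn a distribution that it can express. A basic test for a quantum generative model is therefore whether it expresses distributions that comparable classical models cannot.

Du, Hsieh, Liu and Tao \cite{du} studied this question for multilayer PQCs (MPQCs), tensor network PQCs (TPQCs), deep Boltzmann machines (DBMs) and restricted Boltzmann machines (RBMs). Their main theorem orders the models of polynomial size as
\[
\text{MPQC}>\text{DBM}>\text{long range RBM}>\text{TPQC}>\text{short range RBM}.
\]
The first and last inequalities are the quantum advantages. The first rests on the hardness of commuting quantum circuits \cite{bjs}, so it assumes that the polynomial hierarchy does not collapse and concerns multiplicative error. The last concerns machines with one hidden layer. Related separations for Boltzmann machines and factor graphs are also conditional \cite{gaoduan,gzd,reinhart}, and the known extension of \cite{bjs} to total variation distance needs a further average-case conjecture \cite{bms}.

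Unconditional results are known in other settings. Glasser \emph{et al.}\ \cite{glasser} separate Born machines from hidden Markov models for exact representation. Gao \emph{et al.}\ \cite{gao22} show that a quantum memory of dimension $\chi$ can force $\chi^{\Omega(\log\chi)}$ hidden states on a model that has to reproduce the support. Anschuetz and Gao \cite{ag} obtain polynomial memory gaps of any degree for sequence models. Shallow quantum samplers have been separated from shallow feed-forward circuits of bounded fan-in \cite{bwp,grier}, a class that does not contain Boltzmann machines. Closest to our work are the communication lower bounds of Ambainis \emph{et al.}\ \cite{astvw} for sampling disjoint sets and of Montanaro \cite{montanaro} for distributed Fourier sampling. These already give exponential gaps at small constant error. However, they concern one prescribed cut, and they do not limit the two quantum parties to constant depth. A Boltzmann machine is free to arrange its units so as to avoid a prescribed cut.

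We address two questions. (1) Can a constant-depth PQC be proved, with no assumption, to outperform DBMs that obey the same geometric constraint but have arbitrary depth, weights and layout? (2) Does the advantage survive when the DBM needs only a small overlap with the target?

We answer both affirmatively, by showing that the output of a constant-depth planar circuit forces linear treewidth on any approximating machine. This makes the first inequality unconditional and robust for local DBMs, with a quadratic gap in parameters in the plane and an exponential gap in layers on a line. It also extends the last inequality from one hidden layer to $o(N)$ hidden layers, at any total variation distance below one. We do not prove a superpolynomial gap in parameters against unrestricted DBMs. Section~\ref{sec:end} explains the obstacle.

Several ideas in the proof come from earlier work. Trading depth for space at the price of known signs is the principle of measurement-based computation \cite{rb}. The conditional distributions that our circuit approximates are those of distributed Fourier sampling \cite{montanaro}. That conditioning on a large rectangle cannot sharpen the distribution of an inner product is the insight behind the Gap-Hamming bound of Chakrabarti and Regev \cite{cr}. We obtain a form of it that tensorizes from Beckner's inequality \cite{beckner}. Our test is modeled on Vogel's characteristic-function criterion for nonclassical light \cite{vogel}.

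\section{Definitions and Preliminaries}

\subsection{Boltzmann Machine}

Let $\Gamma$ be a graph whose vertices are binary units, each either visible or hidden. A \emph{graphical model} on $\Gamma$ has a joint distribution proportional to a product of nonnegative functions, each depending on a clique of $\Gamma$. It generates the marginal $Q$ on the visible units. A \emph{Boltzmann machine} is the special case with joint weight $e^{-H}$, where the energy $H$ has a real bias for each unit and a real coupling for each edge.

In a DBM the visible layer is followed by $L$ hidden layers, and edges join consecutive layers. An RBM has $L=1$. A DBM has \emph{range} $k$ if the units of each layer can be numbered by distinct integers so that the numbers of adjacent units differ by at most $k$. The layers may have any length, and the visible units may come in any order.

We compare distributions by their overlap,
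\[
\ov(P,Q)=\sum_x\min\{P(x),Q(x)\}=1-\TV(P,Q),
\]
where $\TV$ is the total variation distance. Taking marginals cannot decrease the overlap, and $\ov(P,Q)\le P(\mathcal{G}^c)+Q(\mathcal{G})$ for every event $\mathcal{G}$.

\subsection{Treewidth}

A tree decomposition of $\Gamma$ assigns a set of vertices, called a bag, to each node of a tree. Each edge must lie in a bag, and the bags containing a given vertex must form a nonempty subtree. The \emph{treewidth} is the least possible size of the largest bag, minus one. We use the following standard facts.

\begin{prop}\label{prop:tw}
\emph{(a)} If $\Gamma$ has treewidth $t$ and $X$ is a set of vertices, one can delete at most $t+1$ vertices so that each remaining component contains at most $|X|/2$ vertices of $X$ \cite{rs}.

\emph{(b)} A planar graph on $M$ vertices has treewidth $O(\sqrt M)$ \cite{lt,ast}.

\emph{(c)} Fix $d\ge2$. A graph with $M$ vertices placed on $\mathbb{Z}^d$, with $O(1)$ vertices per site and edges of length $O(1)$, has treewidth $O(M^{1-1/d})$ \cite{mttv}.
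\end{prop}

\subsection{Parameterized Quantum Circuits}

A PQC applies one- and two-qubit gates to $\ket{0}^{\otimes N}$ and measures every qubit in the computational basis. We use no post-selection and no intermediate measurement. All two-qubit gates act on nearest neighbors of a line or of the square lattice.

Take a block to consist of parameterized single-qubit gates and a rotation $e^{i\alpha Z\otimes Z}$ on each edge. Such a rotation uses two CNOT gates and is switched off by $\alpha=0$. Any layer of two-qubit gates is a product of $O(1)$ blocks, so a circuit of depth $D$ is an MPQC with $O(D)$ blocks. The convention of \cite{du} that a block has at most one CNOT gate per qubit is met by adding $O(N)$ idle qubits. On a line, a circuit of depth $D$ can also be regrouped into a staircase of unitaries on $O(D)$ consecutive qubits. This is a TPQC with the layout of a matrix product state.

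\subsection{Beckner's Inequality}

On a cube $\{\pm1\}^k$, densities, norms and unlabeled expectations refer to the uniform measure.

\begin{prop}[Beckner \cite{beckner}]\label{prop:beckner}
Let $1<p\le2$ and $1/p+1/p'=1$. For $g:\{\pm1\}^k\to\mathbb{C}$ put
\[
Tg(x)=\E_y\Big[g(y)\prod_{j=1}^k\big(1+i\sqrt{p-1}\,x_jy_j\big)\Big].
\]
Then $\|Tg\|_{p'}\le\|g\|_p$.
\end{prop}

Let $0<\varphi\le\pi/4$ and $p=1+\tan^2\varphi$, so that $1/p'=\sin^2\varphi$. Split the coordinates of a cube into sets $A$ and $B$. Take $k$ disjoint pairs $(a_j,b_j)\in A\times B$ and signs $\sigma_j$. Then, for all functions $f$ and $g$,
\begin{equation}\label{eq:beckner}
\Big|\E\Big[f(x_A)g(x_B)\exp\Big(i\varphi\sum_{j=1}^k\sigma_jx_{a_j}x_{b_j}\Big)\Big]\Big|\le(\cos\varphi)^k\,\|f\|_p\|g\|_p .
\end{equation}
To see this, absorb the signs into $x_A$ and average $f$ and $g$ over the unpaired coordinates, which does not increase their norms. Then write $e^{i\varphi z}=\cos\varphi\,(1+iz\tan\varphi)$ for $z=\pm1$, and apply H\"older's inequality and Proposition~\ref{prop:beckner}.

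\section{Expressive Power of Shallow Parameterized Quantum Circuits}

Our main result is the following.

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that, for every $0<\epsilon\le1/2$ and $N\ge C\ln(1/\epsilon)$, some explicit distribution $P$ on $\{0,1\}^N$ has the following properties.
\begin{itemize}
\item[(i)] $P$ is generated by a PQC of depth at most $C$ on $N$ sites of the square lattice, and by a PQC of depth at most $C\log N$ on a line of $N$ qubits.
\item[(ii)] If a graphical model of treewidth $t$ generates $Q$ with $\TV(P,Q)\le1-\epsilon$, then
\[
t+1\ge \frac{cN}{\ln(1/\epsilon)} .
\]
\end{itemize}
In particular, for fixed $\epsilon$, reaching distance $1-\epsilon$ requires:
\begin{itemize}
\item[(a)] $(k+1)(L+1)=\Omega(N)$ for a DBM with range $k$ and $L$ hidden layers;
\item[(b)] $\Omega(N^2)$ units and couplings for a planar Boltzmann machine, and $\Omega(N^{d/(d-1)})$ for one that is local on $\mathbb{Z}^d$ in the sense of Proposition~\ref{prop:tw}(c);
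\item[(c)] a total of $\Omega(N^2)$ units and edge crossings in any plane drawing of any Boltzmann machine;
\item[(d)] $2^{\Omega(N)}$ states for a hidden Markov model that emits the bits in any fixed order.
\end{itemize}
\end{thm}

\begin{proof}
We combine Theorems~\ref{thm:circuit} and~\ref{thm:tw} below. For each large power of two $n$, Theorem~\ref{thm:circuit} generates a distribution $P_n$ with at most $C_1n$ qubits, where $C_1$ is absolute. Theorem~\ref{thm:tw} shows that $\ov(P_n^{\otimes r},Q)\le7e^{-c_1r}$ whenever $t+1\le c_1n$.

Take $r=\lceil c_1^{-1}\ln(8/\epsilon)\rceil$, and let $n$ be the largest power of two with $C_1rn\le N$. If $C$ is large enough, both theorems apply to $n$. Run $r$ copies side by side and pad with idle qubits. This gives (i). The units of a classical model that correspond to idle qubits may be declared hidden, since this preserves the graph and cannot decrease the overlap. As $7e^{-c_1r}<\epsilon$, we obtain $t+1>c_1n$, which gives (ii).

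For (a), the sets of units with numbers in $[j,j+k]$ are the bags of a path decomposition, and each has size at most $(k+1)(L+1)$. For (b), discard isolated units and apply Proposition~\ref{prop:tw}(b,c). For (c), turn the crossings into vertices and take a tree decomposition of the resulting planar graph. Orient the original edges, and in every bag replace each crossing by the tails of its two edges. This yields a tree decomposition of the original graph with bags at most twice as large. For (d), a hidden Markov model with $2^k$ states is a graphical model with bags of size $2k+1$.
\end{proof}

We fix the parameters used in the rest of this section. Let $n=2^a$ exceed a sufficiently large absolute constant, and put
\[
\rho_0=e^{-13},\qquad \mu=\frac{\rho_0}{4},\qquad \delta=\frac{\rho_0^2}{10^5},\qquad \nu=\frac n{16}.
\]
Define $\theta,\varphi\in(0,\pi/4]$ and $\rho$ by
\[
\sin^2\theta=\frac\mu n,\qquad \tan^2\varphi=\frac{24}{\nu-1},\qquad \rho=(\cos\varphi)^{\nu}.
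\]
For $n\ge512$ we have
\begin{equation}\label{eq:constants}
\rho\ge e^{-12\nu/(\nu-1)}\ge\rho_0,\qquad \sin^2\varphi\le 410/n .
\end{equation}

We index the coordinates of $x\in\{\pm1\}^n$ by $u\in\F_2^a$. For $E\subseteq\F_2^a$ let
\[
\omega(E)=\Big(|E|\bmod2,\ \sum_{u\in E}u\Big)\in\F_2^{a+1},
\]
and for $\omega\in\F_2^{a+1}$ define
\begin{equation}\label{eq:A}
A_\omega(x)=\sum_{E:\ \omega(E)=\omega}(\cos\theta)^{n-|E|}(i\sin\theta)^{|E|}\prod_{u\in E}x_u .
\end{equation}
We first show that these functions are the amplitudes of a shallow circuit.

\begin{thm}\label{thm:circuit}
There is a PQC on $O(n)$ qubits, of depth $O(1)$ on the square lattice and of depth $O(\log n)$ on a line, with the following output distribution $P_n$. Apart from idle qubits, an outcome consists of \emph{data} $x\in\{\pm1\}^n$ and a \emph{record} $\xi$. The record determines a label $\omega\in\F_2^{a+1}$ and signs $\sigma\in\{\pm1\}^n$. The label $\omega$ has probability $\|A_\omega\|_2^2$. Given $\xi$, the data have density
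\begin{equation}\label{eq:density}
|A_\omega(\sigma x)|^2/\|A_\omega\|_2^2 ,
\end{equation}
where $\sigma x$ is the coordinatewise product.
\end{thm}

\begin{proof}
For $y=(y_0,\dots,y_a)\in\F_2^{a+1}$ and $u\in\F_2^a$, let $\ell_u(y)=y_0+\sum_{j=1}^au_jy_j$. We build a classical linear array of area $O(n)$ that computes all $n$ forms $\ell_u$, and then turn it into a circuit.

\emph{The array.} Let $W$ be the power of two with $a<W\le2a$. Place $W$ processors on a line, each with a constant number of one-bit registers. Initially processor $j\le a$ holds $y_j$, which it keeps throughout, and all other registers are zero. In each step, every register is overwritten by the sum of a prescribed, possibly empty, set of registers of the same or adjacent processors.

If each processor holds one value, then $O(W)$ steps suffice to show all these values to all processors: make two copies, and shift one to the left and the other to the right. One such broadcast of the inputs lets processor $j$ accumulate any two prescribed linear forms $\alpha_j$ and $\beta_j$. A broadcast of the $\beta$'s then lets it write each sum $\alpha_j+\beta_{j'}$ into a register at some time.

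Choose subspaces $U=\{u_j\}$ and $U'=\{u'_j\}$ of $\F_2^a$, each of size $W$, with $U\cap U'=\{0\}$. This is possible because $W^2\le n$. For a coset $u_*+U+U'$, take $\alpha_j=\ell_{u_*+u_j}$ and $\beta_j=\ell_{u'_j}+\ell_0$. The sums $\alpha_j+\beta_{j'}$ are exactly the forms $\ell_u$ with $u$ in this coset. Treating the $n/W^2$ cosets in turn takes $O(n/W)$ steps.

Call a register at a given time a \emph{cell}. There are $M=O(n)$ cells, of which $a+1$ are the initial inputs. Every other cell $e$ is the sum of a set $\mathrm{pre}(e)$ of $O(1)$ nearby earlier cells. For each $u$, fix a cell $e(u)$ that holds $\ell_u$.

For an arbitrary assignment $b\in\F_2^M$ to the cells, let $y$ be its restriction to the inputs, and let $s_e=b_e+\sum_{e'\in\mathrm{pre}(e)}b_{e'}$ for each other cell $e$. The map $b\mapsto(y,s)$ is linear and unitriangular, hence bijective. Its inverse has the form $b=Gy+b^s$, where $G$ is injective and $(Gy)_{e(u)}=\ell_u(y)$.

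\emph{The circuit.} Use a cell qubit for each cell, a check qubit for each non-input cell, and a data qubit for each $u$.
\begin{enumerate}
\item Apply Hadamard gates to the cell qubits and the data qubits.
\item Compute each $s_e$ into its check qubit with CNOT gates.
\item For each $u$, apply $e^{i\theta Z\otimes Z}$ to data qubit $u$ and cell qubit $e(u)$.
\item Apply Hadamard gates to the cell qubits.
\end{enumerate}
Arrange the qubits by processor and time. This gives a grid of width $W$ with $O(1)$ qubits per site, in which every gate has bounded length and every qubit meets $O(1)$ gates. Replace each site by a lattice patch of constant size and route the gates by swaps. The result has $O(n)$ qubits and constant depth.

For the line, list the lattice qubits column by column along the time direction. Every gate then spans at most $R=O(W)$ positions. Partition the line into intervals of length $2R$ in two ways, offset by $R$. Each gate lies inside an interval of one of the partitions, and any permutation of an interval takes $O(R)$ layers of adjacent swaps. Each layer of the lattice circuit therefore costs depth $O(R)=O(\log n)$.

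\emph{The output.} Let $x$ be the data outcomes, written as signs. Let $s$ and $m$ be the outcomes of the check and cell qubits. Put
\[
\xi=(s,m),\qquad \omega=G^{\mathsf T}m,\qquad \sigma_u=(-1)^{b^s_{e(u)}}.
\]
The amplitude of $(x,s,m)$ is
\[
2^{-n/2-M}(-1)^{m\cdot b^s}\sum_y(-1)^{\omega\cdot y}\prod_u\Big(\cos\theta+i\sin\theta\,\sigma_ux_u(-1)^{\ell_u(y)}\Big).
\]
Since $\sum_{u\in E}\ell_u(y)=\omega(E)\cdot y$, this equals $\pm2^{-n/2}\,2^{a+1-M}A_\omega(\sigma x)$, which proves (\ref{eq:density}). There are $2^{M-a-1}$ values of $s$, and equally many values of $m$ with a given label. Hence the label $\omega$ has probability $\|A_\omega\|_2^2$.
\end{proof}

Call a record \emph{active} if its label is $(0,w)$ with $w\ne0$. Such a label defines the perfect matching $\mathcal{M}_w=\{\{u,u+w\}:u\in\F_2^a\}$ of the data coordinates. A sum of $\nu$ independent uniform signs has characteristic function $\rho$ at frequency $\varphi$. The next theorem shows that the quantum data give a markedly larger modulus.

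\begin{thm}\label{thm:statistic}
Under $P_n$ the record is active with probability at least $\mu^2/4$. Given that it is active, $w$ is uniform on $\F_2^a\setminus\{0\}$. For every active record, the density (\ref{eq:density}) is at most $4n/\mu^2$. Moreover, for every set $\mathcal{M}$ of $\nu$ pairs from $\mathcal{M}_w$,
\begin{equation}\label{eq:statistic}
\E_{P_n}[\cos\Phi\mid\xi]\le-\frac{7\rho}{4},
\qquad\text{where}\quad
\Phi=\varphi\sum_{\{u,u'\}\in\mathcal{M}}\sigma_u\sigma_{u'}x_ux_{u'} .
\end{equation}
\end{thm}

\begin{proof}
Let the random set $E$ contain each $u$ independently with probability $\mu/n$. Parseval's identity and (\ref{eq:A}) give $\|A_\omega\|_2^2=\Pr[\omega(E)=\omega]$. We have
\[
\Pr[|E|=2]=\binom n2\frac{\mu^2}{n^2}\Big(1-\frac\mu n\Big)^{n-2}\ge\frac{\mu^2}4,
\qquad
\Pr[|E|\ge4]\le\frac{\mu^4}{24}.
\]
Every set of size two has an active label, and every other set with an active label has size at least four. Invertible linear maps of $\F_2^a$ preserve $|E|$ and the law of $E$, and they act transitively on nonzero vectors. So all active labels are equally likely, and each satisfies
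\[
\|A_\omega\|_2^2\ge\frac{\mu^2}{4n},\qquad \Pr\big[|E|\ne2\ \big|\ \omega(E)=\omega\big]\le\frac{\mu^2}6 .
\]
The proof of Theorem~\ref{thm:circuit} writes $A_\omega$ as an average over $y$ of numbers of modulus one. Thus $|A_\omega|\le1$, and the density bound follows.

Write $z_1,\dots,z_{n/2}$ for the products $\sigma_u\sigma_{u'}x_ux_{u'}$ over the pairs of $\mathcal{M}_w$, listing those of $\mathcal{M}$ first. They are independent uniform signs when $x$ is uniform. The degree-two part of $A_\omega(\sigma x)$ is a multiple of the unit vector $S=\sqrt{2/n}\,\sum_jz_j$. Hence $A_\omega(\sigma x)/\|A_\omega\|_2$ has an inner product with $S$ of squared modulus at least $1-\mu^2/6$. By the formula for the trace distance of pure states, the densities (\ref{eq:density}) and $S^2$ are within total variation distance $\mu/\sqrt6\le\mu/2$.

Now $S^2=1+(2/n)\sum_{j\ne j'}z_jz_{j'}$ and $\E[e^{i\Phi}]=\rho$. For $j\ne j'$, the expectation $\E[z_jz_{j'}e^{i\Phi}]$ equals $-\rho\tan^2\varphi$ if $j,j'\le\nu$, and is zero otherwise. Therefore
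\[
\E[S^2e^{i\Phi}]=\rho\Big(1-\frac{2\nu(\nu-1)}n\tan^2\varphi\Big)=-2\rho .
\]
The expectation in (\ref{eq:statistic}) is thus at most $-2\rho+\mu\le-7\rho/4$.
\end{proof}

Next we show that a classical latent variable needs $\Omega(n)$ bits per copy to reproduce this statistic.

\begin{thm}\label{thm:mixture}
Let $x=(x^1,\dots,x^J)\in(\{\pm1\}^n)^J$, and split its coordinates into sets $A$ and $B$. For each $j$, let $\Phi_j$ be $\varphi$ times a signed sum of products over $\nu$ disjoint pairs of coordinates of $x^j$, each pair joining $A$ to $B$. Suppose that under $P$ the $x^j$ are independent, have densities at most $4n/\mu^2$, and satisfy $\E_P\cos\Phi_j\le-7\rho/4$. Suppose that $Q$ is a mixture of $K\le e^{\delta nJ}$ distributions, under each of which $x_A$ and $x_B$ are independent. Then
\[
\ov(P,Q)\le3e^{-\rho_0^2J/32}.
\]
\end{thm}

\begin{proof}
Let $\mathcal{E}$ be the event $\sum_j\cos\Phi_j\le-3\rho J/2$. Hoeffding's inequality gives
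\begin{equation}\label{eq:one}
P(\mathcal{E}^c)\le e^{-\rho^2J/32}.
\end{equation}

Write the density of $Q$ as $\sum_{l=1}^K\lambda_lf_l(x_A)g_l(x_B)$, where the $f_l$ and $g_l$ are probability densities and the weights $\lambda_l\ge0$ sum to one. Put $R=2K(4en/\mu^2)^J$, and let $\mathcal{B}$ be the set where some $f_l$ or $g_l$ exceeds $R$. By Markov's inequality, $\mathcal{B}$ has uniform measure at most $2K/R$. The density bound for $P$ then gives
\begin{equation}\label{eq:two}
P(\mathcal{B})\le e^{-J}.
\end{equation}

Obtain $f_l'$ and $g_l'$ by replacing values above $R$ with zero. The function $q'=\sum_l\lambda_lf'_lg'_l$ is nonnegative and equals the density of $Q$ outside $\mathcal{B}$. With $p=1+\tan^2\varphi$ we have $\E[(f_l')^p]\le R^{p-1}$, so $\|f'_l\|_p\le R^{\sin^2\varphi}$, and likewise for $g'_l$. Put $\Lambda=R^{2\sin^2\varphi}$. By (\ref{eq:constants}) and the choice of $\delta$,
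\[
\ln\Lambda\le820\,\delta J+\frac{820J}{n}\ln\frac{8en}{\mu^2}\le\frac{\rho_0^2J}{32}
\]
once $n$ exceeds an absolute constant.

Let $\tau\in\{0,\pm1\}^J$ have $|\tau|$ nonzero entries. The phase $\sum_j\tau_j\Phi_j$ involves $\nu|\tau|$ disjoint pairs between $A$ and $B$. Applying (\ref{eq:beckner}) to each term of $q'$ yields
\[
\Big|\E\big[q'e^{i\sum_j\tau_j\Phi_j}\big]\Big|\le\Lambda\rho^{|\tau|}.
\]
Set $\kappa=\rho/4$ and consider the positive function
\[
F=\prod_{j=1}^J(1-\kappa\cos\Phi_j)=\sum_\tau(-\kappa/2)^{|\tau|}e^{i\sum_j\tau_j\Phi_j}.
\]
Summing the last bound over $\tau$ gives $\E[q'F]\le\Lambda(1+\kappa\rho)^J\le\Lambda e^{\kappa\rho J}$. On the other hand, $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, so on $\mathcal{E}$ we have
\[
\ln F\ge\tfrac32\kappa\rho J-\kappa^2J=\tfrac54\kappa\rho J .
\]
It follows that
\begin{equation}\label{eq:three}
Q(\mathcal{E}\setminus\mathcal{B})\le e^{-5\kappa\rho J/4}\,\E[q'F]\le\Lambda e^{-\rho^2J/16}\le e^{-\rho_0^2J/32}.
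\end{equation}
The overlap is at most the sum of (\ref{eq:one}), (\ref{eq:two}) and (\ref{eq:three}).
\end{proof}

It remains to handle an arbitrary layout of the classical model. The layout is fixed in advance, whereas the matching $\mathcal{M}_w$ is chosen at random by the measurement. No layout can keep the pairs of most matchings together.

\begin{thm}\label{thm:tw}
Let $c_1=\delta\mu^2/64$ and $r\ge1$. If $Q$ is generated by a graphical model of treewidth $t$ with $t+1\le c_1n$, then $\ov(P_n^{\otimes r},Q)\le7e^{-c_1r}$.
\end{thm}

\begin{proof}
Write $P=P_n^{\otimes r}$. Let $X_j$ be the set of data units of copy $j$, and let $\xi$ now denote all $r$ records. Apply Proposition~\ref{prop:tw}(a) to each $X_j$, and let $\Sigma$ be the union of the deleted sets, so that $|\Sigma|\le r(t+1)$. By a \emph{part} we mean a component of $\Gamma-\Sigma$ or a single vertex of $\Sigma$. Each part contains at most $n/2$ units of each $X_j$.

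Once $\xi$ and the units of $\Sigma$ are fixed, every factor of the model depends on at most one part. Thus, whenever $Q(\xi)>0$, the distribution $Q(\cdot\mid\xi)$ is a mixture of at most $2^{r(t+1)}$ distributions under which the parts are independent.

Assign each part to $A$ or $B$ by a fair coin. Let $\gamma_j$ be the fraction of the unordered pairs in $X_j$ that join $A$ to $B$. At least half of the pairs in $X_j$ meet two different parts, so $\gamma_j$ has mean at least $1/4$. Fix an assignment with $\sum_j\gamma_j\ge r/4$.

Call copy $j$ \emph{useful} if its record is active and at least $\nu$ pairs of its matching, that is, one eighth of them, join $A$ to $B$. The matchings $\mathcal{M}_w$ with $w\ne0$ partition the pairs in $X_j$, so on average a fraction $\gamma_j$ of a matching joins $A$ to $B$. Hence at least a fraction $\gamma_j-1/8$ of the values of $w$ make the copy useful. By Theorem~\ref{thm:statistic}, the expected number of useful copies under $P$ is at least
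\[
\frac{\mu^2}4\sum_j\Big(\gamma_j-\frac18\Big)\ge\frac{\mu^2r}{32}.
\]
Call $\xi$ \emph{good} if at least $J=\lceil\mu^2r/64\rceil$ copies are useful. The records are independent under $P$. By the Chernoff bound, $\xi$ fails to be good with probability at most $e^{-\mu^2r/256}$.

Fix a good $\xi$ with $Q(\xi)>0$. Choose $J$ useful copies, and in each choose $\nu$ matched pairs that join $A$ to $B$. Take the marginals of $P(\cdot\mid\xi)$ and $Q(\cdot\mid\xi)$ on the data of these copies. The first satisfies the hypotheses of Theorem~\ref{thm:mixture} by Theorem~\ref{thm:statistic}. The second satisfies them because $2^{r(t+1)}\le e^{c_1rn}\le e^{\delta nJ}$. Therefore
\[
\ov\big(P(\cdot\mid\xi),Q(\cdot\mid\xi)\big)\le3e^{-\rho_0^2J/32}.
\]
The contribution of this $\xi$ to $\ov(P,Q)$ is at most $P(\xi)+Q(\xi)$ times its conditional overlap. Records with $Q(\xi)=0$ contribute nothing. Summing over $\xi$, we obtain
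\[
\ov(P,Q)\le e^{-\mu^2r/256}+6e^{-\rho_0^2J/32}\le7e^{-c_1r}. \qedhere
\]
\end{proof}

\section{Optimality of the Separation}

Every distribution on $N$ bits is a limit of RBM distributions \cite{lrb}, and every RBM with $N$ visible units has treewidth at most $N$. For fixed $\epsilon$, the bound of Theorem~\ref{thm:main}(ii) is therefore optimal up to a constant factor. The logarithmic depth on the line is also optimal, by a standard discretization of the quantum memory.

\begin{thm}\label{thm:upper}
Let $P$ be generated by a PQC of depth $D$ on a line of $N$ qubits, and let $0<\eta\le1/2$. Then some DBM of treewidth $O(4^D\log(N/\eta))$ generates a distribution $Q$ with $\TV(P,Q)\le\eta$.
\end{thm}

\begin{proof}
The Schmidt rank $\chi_j$ across the $j$-th cut is at most $\chi=4^D$. Successive Schmidt decompositions give isometries $V_j:\mathbb{C}^{\chi_{j-1}}\to\mathbb{C}^2\otimes\mathbb{C}^{\chi_j}$ that generate the state one qubit at a time. Thus $P$ is sampled by keeping a unit vector, applying $V_j$, drawing the $j$-th bit, and normalizing the remaining vector.

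After each step, round this vector to an $\eta/(2N)$-net of the unit sphere with at most $(6N/\eta)^{2\chi}$ points. One rounding changes the law of the exactly sampled continuation by at most $\eta/(2N)$. Introducing the roundings one at a time bounds the total error by $\eta/2$. The result is a hidden Markov model whose states have $O(\chi\log(N/\eta))$ bits.

Each transition factor of this model is, up to scale, a limit of RBM marginals \cite{lrb}. Replace the factors by RBMs accurate enough to add error at most $\eta/2$. Each new hidden unit is adjacent only to units of a single factor, so the treewidth grows by at most one. The new units and the state bits form the two hidden layers of a DBM.
\end{proof}

Theorems~\ref{thm:circuit} and~\ref{thm:tw} with $n=2^{\Omega(D)}$ give a matching lower bound. For depths $D$ between $\log\log N$ and $\log N$, the treewidth needed to approximate all line circuits of depth $D$ within any fixed distance in $(0,1)$ is thus $2^{\Theta(D)}$.

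\section{Conclusion and Discussion}\label{sec:end}

We have shown that a constant-depth planar PQC generates a distribution that no Boltzmann machine of sublinear treewidth approximates, even with small constant overlap. A classical stochastic circuit of depth $O(log N)$ on a line has treewidth $O(\log N)$. The gap therefore comes from quantum interference and not from extra connectivity.

The result has three limits. The circuits are noiseless. The constants are very small, and we have not optimized them. Finally, the advantage is over local or memory-limited models, since our distribution has polynomial bond dimension and can be sampled classically in polynomial time.

Removing the last limit would settle a major open problem. If $\mathsf{PP}\subseteq\mathsf{P/poly}$, then polynomial-size Boolean circuits can compute the marginals of any PQC to exponential accuracy and sample from it, and a DBM can enforce their gates by large couplings. An unconditional superpolynomial separation from unrestricted DBMs in total variation distance would thus prove $\mathsf{PP}\not\subseteq\mathsf{P/poly}$. A more accessible question is whether the quadratic gap of Theorem~\ref{thm:main} can be retained at a constant noise rate.

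\end{document}
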